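# A Short Proof of the Convergence of Penalty Methods for Cone Constrained Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Huang, Yang and Teo on penalty methods for vector optimization in normed spaces. The assumptions are theirs: cones with interior points, a lower semicontinuous objective, a continuous constraint map, a level-compactness condition and a lower bound on one penalty function. Under these assumptions, efficient points exist and every infimum point is efficient. If the positive functionals span the dual of the objective space, then every efficient point is also a weak limit of efficient points of the penalty problems. All three assertions come from one decreasing family of compact sets. We also prove their second convergence theorem directly: for continuously differentiable data and a closed convex underlying set, a limit of stationary points whose penalty values are bounded above is a KKT point, provided that the Mangasarian–Fromovitz constraint qualification holds there. In this result the constraint space may be any Hilbert space.

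**Key words:** Cone constraints, Efficient point, Finite intersection property, Penalty method, Vector optimization

## 1. Introduction and Preliminaries

A penalty method replaces a constrained problem by a family of problems in which infeasibility is charged at an increasing rate. When the objective is vector-valued there are usually many efficient values, and one asks whether each of them can be reached in this way.

Penalty methods for finitely many objectives were studied in [3, 6, 12], and convex problems with cone constraints in [7]. Huang, Yang and Teo [8] treated nonconvex problems in normed spaces. Their main result ([8], Theorem 2.1), a counterpart of ([6], Theorem 2.12), concerns the existence of efficient points, the attainment of infimum points and the approximation of efficient points. The proof in [8], the only one we know in this generality, uses a separate construction for each assertion, extracts subsequences three times and invokes an existence theorem of Corley [2].

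In Section 2 we prove this theorem from a single family of sublevel sets of the penalty function. The device is to raise the level slightly, by an amount that vanishes as the penalty parameter grows. The sets are then nonempty even when the target value is not yet known to be attained, and they remain nested. Existence, attainment and convergence all follow by intersecting them. No subsequence is extracted and no limit point has to be identified. The only outside tools are the separation theorem, the finite intersection property and Zorn's lemma.

The ingredients have earlier sources. From [8] we keep the bound on the constraint violation and the choice of efficient points inside sublevel sets. A similar choice is standard in the stability theory of efficient sets (see [9]). Lemma 2.1, whose proof we include, is the classical argument of Wallace [11] (see also [2]), and our last step is the familiar proof of Dini's theorem.

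Section 3, which is independent of Section 2, treats the convergence theorem for stationary points ([8], Theorem 3.1). It uses the classical principle that a regularity condition bounds the multipliers [4, 13]. Related results for approximate KKT sequences appear in [1] and ([10], Theorem 3.12).

We now fix the setting, which is that of [8]. Let $X,Y,Z$ be real normed spaces. Let $C\subset Y$ be a nontrivial, pointed, closed and convex cone with $e\in\operatorname{int}C$, and let $K\subset Z$ be a closed and convex cone with $k^0\in\operatorname{int}K$. Write $y\leqslant_C y'$ if $y'-y\in C$. Let $C^*\subset Y^*$ and $K^*\subset Z^*$ be the cones of functionals that are nonnegative on $C$ and $K$, respectively.

**DEFINITION 1.1.** A point $\bar y$ in the closure of $A\subset Y$ is an *infimum point* of $A$ if $y\in A$ and $y\leqslant_C\bar y$ imply $y=\bar y$. It is an *efficient point* of $A$ if, in addition, $\bar y\in A$.

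**DEFINITION 1.2.** A real function $h$ is *level-compact* on $D\subset X$ if $\{x\in D:h(x)\leqslant t\}$ is compact for every $t\in\mathbb R$.

Consider the problem
$$(\mathrm{VP})\qquad \inf f(x)\quad\text{s.t.}\quad x\in X_0:=\{x\in X_1:\ g(x)\in-K\},$$
where $X_1\subset X$ is closed, $f:X\to Y$ and $g:X\to Z$. Throughout, $X_0\neq\emptyset$, $g$ is continuous on $X_1$, and $\lambda\circ f$ is lower semicontinuous on $X_1$ for every $\lambda\in C^*$.

Fix $\alpha>0$ and put $p(x)=[d_{-K}(g(x))]^\alpha$, where $d_{-K}$ is the distance to $-K$. On $X_1$ the function $p$ is continuous and nonnegative, and its zero set is $X_0$. The penalty problems are
$$(\mathrm{PVP}_r)\qquad \inf_{x\in X_1}F_r(x),\qquad F_r(x):=f(x)+rp(x)e .$$
Let $E$ and $E'$ be the sets of efficient points and infimum points of $f(X_0)$. Let $E_r$ and $E_r'$ be the corresponding sets for $F_r(X_1)$.

By separation, $y\leqslant_C y'$ if and only if $\lambda(y)\leqslant\lambda(y')$ for all $\lambda\in C^*$. Since each $\lambda\circ F_r$ is lower semicontinuous,
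$$\{x\in X_1:F_r(x)\leqslant_C y\}\ \text{ is closed for all } r\geqslant0,\ y\in Y. \tag{1}$$
The hypotheses below involve the scalarizing function $\xi(y)=\min\{t\in\mathbb R:y\leqslant_C te\}$ (see [5]). We use only its definition.

## 2. Convergence of Efficient Points

In this section, we prove Theorem 2.1 of [8]. We first record the existence argument.

**LEMMA 2.1.** *Let $D\subset X$ and $u:D\to Y$, and suppose that $L(y)=\{x\in D:u(x)\leqslant_C y\}$ is closed for every $y\in Y$. If $L(b)$ is nonempty and compact, then $u(D)$ has an efficient point $y\leqslant_C b$.*

*Proof.* Let $\Gamma$ be a nonempty chain in $u(L(b))$. The sets $L(y)$, $y\in\Gamma$, are nonempty, compact and nested, so they have a common point $x$. Then $u(x)\in u(L(b))$ is a lower bound of $\Gamma$. By Zorn's lemma, $u(L(b))$ has a minimal element. It is efficient in $u(D)$, because any value of $u$ below it belongs to $u(L(b))$. □

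**THEOREM 2.1.** *Assume that $\xi\circ f$ is level-compact on*
$$X_3=\{x\in X_1:g(x)\in\theta_0k^0-K\}$$
*for some $\theta_0>0$, and that there are $r_0>0$ and $m_0\in\mathbb R$ with*
$$\xi(f(x))+r_0p(x)\geqslant m_0,\qquad\forall x\in X_1. \tag{2}$$
*Then:*

(i) $E\neq\emptyset$;

(ii) $E=E'$;

(iii) *for each $\bar y\in E$ there are points $y_r\in E_r$, defined for all large $r$, such that $\lambda(y_r)\to\lambda(\bar y)$ as $r\to+\infty$ for every $\lambda\in C^*$. In particular, $y_r\to\bar y$ weakly if $Y^*=C^*-C^*$.*

*Proof.* Fix any $\bar y$ in the closure of $f(X_0)$, and for $r\geqslant1$ put
$$S_r=\{x\in X_1:\ F_r(x)\leqslant_C\bar y+e/r\}.$$
These sets are closed by (1) and decrease as $r$ increases. They are nonempty, because the neighbourhood $\bar y+e/r-C$ of $\bar y$ meets $f(X_0)$, and $F_r=f$ on $X_0$.

Let $t=\xi(\bar y+e)$. If $x\in S_r$, then $f(x)\leqslant_C(t-rp(x))e$, so $\xi(f(x))\leqslant t-rp(x)$. With (2), this gives
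$$\xi(f(x))\leqslant t,\qquad (r-r_0)p(x)\leqslant t-m_0,\qquad\forall x\in S_r. \tag{3}$$
Since $\theta_0k^0\in\operatorname{int}K$, the set $\theta_0k^0-K$ contains every point within some fixed positive distance of $-K$. So for large $r$, (3) places $S_r$ inside the compact set $\{x\in X_3:\xi(f(x))\leqslant t\}$, and $S_r$ is compact. Also, (3) forces $p=0$ on $\bigcap_r S_r$. As $C$ is closed, we conclude that
$$S:=\bigcap_{r\geqslant1}S_r=\{x\in X_0:f(x)\leqslant_C\bar y\}\quad\text{is nonempty and compact.}$$

(i), (ii) Lemma 2.1, applied to $f$ on $X_0$, gives $y\in E$ with $y\leqslant_C\bar y$. Hence $E\ne\emptyset$. If $\bar y\in E'$, then $y=\bar y$. Thus $E'\subset E$, and the reverse inclusion holds by definition.

(iii) Let $\bar y\in E$, so that $f=\bar y$ on $S$. For large $r$, Lemma 2.1, applied to $F_r$ on $X_1$, gives $x_r\in S_r$ with $y_r:=F_r(x_r)\in E_r$. Fix $\lambda\in C^*$ and $\epsilon>0$. The sets
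$$\{x\in S_r:\lambda(f(x))\leqslant\lambda(\bar y)-\epsilon\}$$
are nested and eventually compact, and their intersection is empty because $f=\bar y$ on $S$. So they are empty for all large $r$, and then
$$\lambda(\bar y)-\epsilon<\lambda(f(x_r))\leqslant\lambda(y_r)\leqslant\lambda(\bar y)+\lambda(e)/r .$$
Hence $\lambda(y_r)\to\lambda(\bar y)$. □

*Remark 2.1.* (a) In [8] it is assumed that $Y^*=C^*-C^*$, and the third conclusion reads $E\subset w\text{-}\limsup_n E'_{r_n}$ for $0<r_n\uparrow+\infty$. This means that each point of $E$ is a weak limit of points of $E'_{r_n}$ along a subsequence. Since $E_r\subset E_r'$, it follows from (iii), which gives convergence along the whole family.

(b) If $Y$ is finite dimensional, then $Y^*=C^*-C^*$, because the annihilator of $C^*-C^*$ is $C\cap(-C)=\{0\}$. The convergence in (iii) is then in norm. If $X$ is also finite dimensional, it suffices that the level sets of $\xi\circ f$ on $X_3$ be bounded, since they are closed. This recovers ([8], Theorem 2.2).

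(c) The norm of $X$ was not used. The proof works for any topology on $X_1$ in which $p$ and all $\lambda\circ f$, $\lambda\in C^*$, are lower semicontinuous and $\xi\circ f$ is level-compact on $X_3$.

## 3. Convergence via First-Order Conditions

In this section, $X_1$ is closed and convex, $f$ and $g$ are continuously differentiable, and $Z$ is a Hilbert space, identified with its dual. The hypotheses of Theorem 2.1 are not assumed.

### 3.1. FIRST-ORDER CONDITIONS

Let $P$ be the projection onto $-K$. We use its standard properties: $z-Pz$ belongs to $K^*$ and is orthogonal to $Pz$. The tangent cone $T_{X_1}(x)$ is the closure of $\{s(u-x):s\geqslant0,\ u\in X_1\}$. The inclusion $0\in\lambda\circ\nabla f(x)+\mu\circ\nabla g(x)+N_{X_1}(x)$, where $N_{X_1}(x)$ is the normal cone, means that
$$\lambda(\nabla f(x)(v-x))+\mu(\nabla g(x)(v-x))\geqslant0,\qquad\forall v\in X_1. \tag{4}$$

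**DEFINITION 3.1.** A point $x\in X_0$ is a *KKT point* of (VP) if (4) holds for some $\lambda\in C^*\setminus\{0\}$ and $\mu\in K^*$ with $\mu(g(x))=0$. By scaling, one may take $\|\lambda\|=1$.

A point $x\in X_1$ is *stationary* for $(\mathrm{PVP}_r)$ if either it is a KKT point of (VP), or $x\notin X_0$ and (4) holds for some $\lambda\in C^*\setminus\{0\}$ with
$$\mu=\alpha r\lambda(e)[d_{-K}(g(x))]^{\alpha-2}\,(g(x)-Pg(x)).$$

**DEFINITION 3.2.** A point $x\in X_1$ satisfies *condition* (C) if $g(x)+\nabla g(x)d\in-\operatorname{int}K$ for some $d\in T_{X_1}(x)$. For $x\in X_0$, this is the Mangasarian–Fromovitz constraint qualification (MFCQ).

These are conditions (10)–(13) of [8] with evident misprints corrected. In particular, (10) there has $C$ in place of $K$, and (11) has an extra factor $\nabla g$.

### 3.2. CONVERGENCE OF STATIONARY POINTS

As in [8], a limit point is handled by passing to a subsequence that converges to it. We therefore state the result for a convergent sequence.

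**THEOREM 3.1.** *Let $0<r_n\to+\infty$, $x_n\in X_1$ and $x_n\to\bar x$. Suppose that $F_{r_n}(x_n)\leqslant_C Me$ for some $M\in\mathbb R$ and all $n$. Then $\bar x\in X_0$. If MFCQ holds at $\bar x$, then $x_n$ satisfies* (C) *for large $n$. If, moreover, $x_n$ is stationary for $(\mathrm{PVP}_{r_n})$ for large $n$, then $\bar x$ is a KKT point of* (VP).

*Proof.* Since $\{f(x_n)\}$ is bounded and $e\in\operatorname{int}C$, there is $t$ with $-f(x_n)\leqslant_C te$ for all $n$. Hence $r_np(x_n)\leqslant M+t$, so $p(\bar x)=0$ and $\bar x\in X_0$.

As $\operatorname{int}K$ is open, the direction in MFCQ can be taken to be $d=s(u-\bar x)$ with $s\geqslant0$ and $u\in X_1$. Put $d_n=s(u-x_n)\in T_{X_1}(x_n)$. Then
$$g(x_n)+\nabla g(x_n)d_n\to w:=g(\bar x)+\nabla g(\bar x)d\in-\operatorname{int}K,$$
which gives (C) for large $n$.

Let $(\lambda_n,\mu_n)$ be multipliers at $x_n$, scaled so that $\|\lambda_n\|=1$, and put $z_n=Pg(x_n)$. Then $z_n\to g(\bar x)$. Whether or not $x_n$ is feasible, $\mu_n\in K^*$ and $\mu_n(z_n)=0$.

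Since $w_n:=z_n+\nabla g(x_n)d_n\to w$, there is $\delta>0$ such that, for large $n$, the balls of radius $\delta$ about $e$ and $-w_n$ lie in $C$ and $K$, respectively. Thus $\lambda_n(e)\geqslant\delta$, and (4) with $v=u$ yields
$$\delta\|\mu_n\|\leqslant-\mu_n(w_n)=-\mu_n(\nabla g(x_n)d_n)\leqslant\lambda_n(\nabla f(x_n)d_n)\leqslant\|\nabla f(x_n)d_n\|.$$
So the multipliers are bounded. By the Banach–Alaoglu theorem, a subnet converges weak* to some $(\lambda,\mu)\in C^*\times K^*$. We have $\lambda(e)\geqslant\delta$, so $\lambda\neq0$.

In (4) at $x_n$, with $v$ fixed, and in $\mu_n(z_n)=0$, these bounded functionals act on norm-convergent vectors. Passing to the limit gives (4) at $\bar x$ and $\mu(g(\bar x))=0$. □

*Remark 3.1.* In [8] it is also assumed that $X$ is complete, $Y$ is a Hilbert space, $Z$ is finite dimensional and $C^*$ has a weak*-compact base. None of these assumptions was used above. Writing complementarity at $z_n$, rather than at $g(x_n)$, lets one argument cover both feasible and infeasible points.
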